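# Nearly tight round complexity of deterministic parallel splitting methods for structured variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we bound what deterministic splitting methods can gain from parallel computation. The problem is a two-block monotone variational inequality with $l$ coupling constraints. In each round a method may solve $K$ subproblems per block, with arbitrary strongly monotone regularizations, and it has no other access to the operators. Put $\bar l=l/\ln(2Kl)$, and let $\bar l$ and $1/\varepsilon$ exceed absolute constants. We prove that a relative residual $\varepsilon\ge e^{-l}$ requires $\Omega(\min\{1/\varepsilon,\bar l\})$ rounds in the worst case, and $\Omega(\bar l\ln(1/\varepsilon))$ rounds if also $\varepsilon\le l^{-2}$. For normalized constraint matrices of full column rank, one subproblem per block attains these bounds up to the factor $O(\ln l\,\ln(2Kl))$. We also obtain nearly linear lower bounds for deterministic parallel convex minimization. They show that the known polynomial speedups for that problem cannot be derandomized.

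**Keywords:** variational inequalities; parallel splitting; logarithmic-quadratic proximal method; oracle complexity

## 1 Introduction

We study the following variational inequality: find $u\in\Omega$ such that

$$(u'-u)^TF(u)\ge0,\qquad\forall u'\in\Omega,\tag{1.1}$$

with

$$u=\begin{pmatrix}x\\y\end{pmatrix},\quad F(u)=\begin{pmatrix}f(x)\\g(y)\end{pmatrix},\quad\Omega=\{(x,y)\in\mathcal X\times\mathcal Y\mid Ax+By=b\}.\tag{1.2}$$

Here $f$ and $g$ are monotone, $A\in\mathbb R^{l\times n}$, $B\in\mathbb R^{l\times m}$, and $\mathcal X,\mathcal Y$ are closed convex sets, such as nonnegative orthants. With a multiplier $\lambda$ for the constraint, one looks for $w\in\mathcal W=\mathcal X\times\mathcal Y\times\mathbb R^l$ satisfying

$$(w'-w)^TQ(w)\ge0,\quad\forall w'\in\mathcal W,\qquad w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad Q(w)=\begin{pmatrix}f(x)-A^T\lambda\\g(y)-B^T\lambda\\Ax+By-b\end{pmatrix}.\tag{1.3}$$

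We call this problem SVI and measure accuracy by the usual residual

$$e(w)=w-P_{\mathcal W}[w-Q(w)].$$

The alternating direction method [1] solves one subproblem for each block in turn. He [2] solved the two simultaneously and added a correction step. Yuan and Li [3] regularized the subproblems with the logarithmic-quadratic proximal (LQP) term of [4]. Bnouhachem and Hamdi [5] combined these ideas. Their $x$-predictor solves

$$f(x)-A^T[\lambda^k-H(Ax+By^k-b)]+D[(x-x^k)+\mu(x^k-X_k^2x^{-1})]=0,\tag{1.4}$$

where $H$ is positive definite, $D$ is positive diagonal, $\mu\in(0,1)$ and $X_k=\operatorname{diag}(x^k)$. The $y$-predictor is computed in parallel.

These works seek faster methods through better regularizations, better corrections and parallel predictions. How much can such changes achieve? A method could, for example, solve $l^{10}$ differently regularized subproblems in each round and combine the results in the best possible way.

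Known lower bounds for distributed optimization [6, 7] either restrict how iterates are formed or take the dimension much larger than the number of rounds. The closest results concern convex minimization in $\mathbb R^l$ with $K$ oracle calls per round. On a cube, sequential methods need order $l\ln(1/\varepsilon)$ calls [8]. Nemirovski [9] asked how far parallel calls reduce this, and proved the lower bound $\Omega(\bar l^{1/3}\ln(1/\varepsilon))$, where

$$\bar l=\frac{l}{\ln(2Kl)}.\tag{1.5}$$

Related bounds appear in [10, 11]. Bubeck et al. [12] proved that, for polynomial $K$, the subgradient method remains optimal for about $\sqrt l$ rounds. To our knowledge, no larger power of $l$ has been obtained at inverse polynomial accuracy, even for deterministic methods.

In the present paper, we reach the optimal power of $l$ for deterministic methods.

- For SVI, we prove lower bounds that cover every strongly monotone regularization and every correction rule (Theorems 4.1 and 4.2). For polynomial $K$, and under the normalization and accuracy range of Theorem 4.2, the worst-case speedup is $O(\ln^2l)$.
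- For Lipschitz convex minimization, the sequential subgradient method is optimal up to a factor $1+o(1)$ whenever the number $N$ of rounds satisfies $N\ln(2KN)=o(l)$ (Theorem 5.1). This separates deterministic from randomized parallel methods by a power of $l$.
- For $e^{-l}\le\varepsilon\le l^{-4}$, the exponent $1/3$ in Nemirovski's bound can be replaced by $1$ (Theorem 5.2).

The classical resisting oracle [8] chooses each new direction orthogonal to all earlier queries, which is impossible once they span the space. Random directions are orthogonal only up to errors of about $l^{-1/2}$, and these errors accumulate in the earlier constructions. We fit each answer between the earlier answers and a quadratic model. Every answer then inherits its errors by convex combination, so they do not accumulate.

The alternating chain that we use is adapted from [6], and the quadratic term plays the role of the wall function of [12]. Fitting a convex object to the queries of a deterministic method is also the idea behind the volume lower bound of [13].

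## 2 The class of methods

In this section, we define the methods under study and record what one subproblem per block achieves. Norms are Euclidean, and $N_{\mathcal X}$ denotes the normal cone operator. We make the following assumptions.

**Assumption A** The maps $f:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^m\to\mathbb R^m$ are continuous and monotone.

**Assumption B** SVI has a solution $w^*$ within a given distance $R$ of a given point $w^0$.

All data other than $f$ and $g$ are known to the method.

**Definition 2.1** A *call* to the first block specifies a maximal monotone and strongly monotone operator $M$ on $\mathbb R^n$. The answer is the unique solution $x$ of

$$0\in f(x)+M(x),\tag{2.1}$$

together with $f(x)$. If $f=\nabla\theta_1$, the value $\theta_1(x)$ is returned as well. Calls to the second block are defined in the same way.

A *round* consists of at most $K$ calls to the first block followed by at most $K$ calls to the second. An *$(N,K)$-method* performs $N$ rounds and outputs a point $w$. Each call, and the output, is an arbitrary deterministic function of all earlier answers.

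Unique solvability of (2.1) follows from the sum theorem for maximal monotone operators [14]. Equation (1.4) is one call. So is an evaluation of $f$ at $\bar x$, obtained with $M=N_{\{\bar x\}}$. The definition includes parallel and alternating predictions, adaptive penalty matrices, and inner iterations of length up to $K$. Correction steps and communication are free.

The next upper bound is assembled from known results.

**Theorem 2.1** *Let $A$ and $B$ have full column rank and norm at most one, and let $0<\varepsilon\le R$. With $K=1$, a point with $\|e(w)\|\le\varepsilon$ can be found in*

$$\left\lceil\min\{3R/\varepsilon,\ 5l\ln(6R/\varepsilon)\}\right\rceil$$

*rounds.*

*Proof* For $z=(z_1,z_2)\in\mathbb R^{2l}$, solve

$$0\in f(x)+N_{\mathcal X}(x)+A^T(Ax-z_1),\qquad0\in g(y)+N_{\mathcal Y}(y)+B^T(By-b-z_2).$$

Put $\lambda_1=z_1-Ax$, $\lambda_2=z_2-(By-b)$ and

$$\mathcal Tz=(\lambda_2-(By-b),\ \lambda_1-Ax).$$

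Monotonicity shows that $\mathcal T$ is nonexpansive. For $w=(x,y,\lambda_1)$,

$$\|z-\mathcal Tz\|^2=2\|\lambda_1-\lambda_2\|^2+2\|Ax+By-b\|^2\ge2\|e(w)\|^2.$$

The point $z^*=(\lambda^*+Ax^*,\lambda^*+By^*-b)$ is fixed by $\mathcal T$. The point $z^0$ formed in the same way from $w^0$ satisfies $\|z^0-z^*\|\le2R$.

With $N$ evaluations of $\mathcal T$, Halpern's iteration gives $\|z-\mathcal Tz\|\le2\|z^0-z^*\|/N$ at the last evaluated point [15]. This proves the first bound.

For the second, apply the center of gravity method to the ball of radius $3R$ about $z^0$, with cut normals $z-\mathcal Tz$. Nonexpansiveness gives

$$(z-\mathcal Tz)^T(z-z^*)\ge\tfrac12\|z-\mathcal Tz\|^2.$$

Hence the ball of radius $\varepsilon/2$ about $z^*$ is retained as long as $\|z-\mathcal Tz\|>\varepsilon$. Each cut multiplies the volume by at most $1-1/e$ [16], so fewer than $5l\ln(6R/\varepsilon)$ such cuts are possible. □

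## 3 Basic results

In this section, we prepare the construction of the hard problem. Randomness is used only to prove that this problem exists.

Let $h=\lceil l/2\rceil$, and define unit vectors $v_1,v_2,\dots$ in $\mathbb R^l$ as follows. Given the earlier vectors, choose by a fixed rule $h$ orthonormal vectors $o_1,\dots,o_h$ orthogonal to the last $\lfloor l/2\rfloor$ of them (to all of them, if there are fewer). Put

$$v_i=h^{-1/2}\sum_{j=1}^h\pm o_j$$

with independent uniform signs. Then

$$v_i^Tv_j=0\qquad\text{whenever }0<|i-j|\le l/2.\tag{3.1}$$

The tuple $(v_1,\dots,v_t)$ takes finitely many values, so every function of it is measurable.

**Lemma 3.1** *Let $u$ be a function of $v_1,\dots,v_t$, and let $(\omega_i)_{i>t}$ be a fixed summable sequence with $\sum_{i>t}\omega_i^2\le V$. Then, for $\delta>0$,*

$$\Pr\Big\{u^T\sum_{i>t}\omega_iv_i>\delta\|u\|\Big\}\le\exp\Big(-\frac{l\delta^2}{4V}\Big).$$

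*Proof* Condition on $v_1,\dots,v_t$. We may assume $\|u\|=1$. For $i>t$ and real $\beta$,

$$\mathbb E\big[e^{\beta u^Tv_i}\mid v_1,\dots,v_{i-1}\big]=\prod_j\cosh\big(\beta u^To_j/\sqrt h\big)\le e^{\beta^2/l}.$$

For $\beta>0$, the probability is therefore at most $\exp(-\beta\delta+\beta^2V/l)$. Take $\beta=l\delta/(2V)$. □

A *triple* of a convex function $\vartheta:\mathbb R^l\to\mathbb R$ is a tuple $(p,\gamma,\xi)$ with $\gamma=\vartheta(p)$ and $\xi\in\partial\vartheta(p)$. Its *cut* is the affine function $z\mapsto\gamma+\xi^T(z-p)$. A *record* is a finite set $\mathcal D$ of tuples satisfying

$$\gamma'\ge\gamma+\xi^T(p'-p)\qquad\text{for all }(p,\gamma,\xi),(p',\gamma',\xi')\in\mathcal D.$$

Any finite set of triples of a convex function is a record. Conversely, the members of a record are triples of the maximum of its cuts.

The following lemma is the main tool. It says that a new answer differs from a mixture of old answers only through one point and one minorant of a chosen model.

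**Lemma 3.2** *Let $\mathcal D$ be a record, and let $q$ be the sum of $\frac12\|\cdot\|^2$ and an affine function. There is a convex function $\vartheta:\mathbb R^l\to\mathbb R$ that has all members of $\mathcal D$ as triples, and whose every triple $(\bar p,\bar\gamma,\bar\xi)$ has the following properties.*

*(i) For some $z\in\mathbb R^l$, the point $(\bar p,\bar\gamma)$ lies on or vertically above a convex combination of $(z,q(z))$ and the points $(p,\gamma)$ from $\mathcal D$.*

*(ii) For some affine function $\ell\le q$, the cut of $(\bar p,\bar\gamma,\bar\xi)$ is a convex combination of $\ell$ and the cuts of $\mathcal D$.*

*Proof* Let $E$ be the convex hull of the epigraph of $q$ and the vertical rays $\{p\}\times[\gamma,\infty)$ for $(p,\gamma,\xi)\in\mathcal D$. These finitely many closed convex sets have the same recession cone, so $E$ is closed [17, Corollary 9.8.1]. They also lie above a common horizontal hyperplane. Hence $E$ is the epigraph of a finite convex function $U\le q$.

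Let $\vartheta$ be the maximum of $U$ and the cuts of $\mathcal D$. For $(p,\gamma,\xi)\in\mathcal D$, all these functions are at most $\gamma$ at $p$, and the cut of this tuple equals $\gamma$ there. Thus the tuple is a triple of $\vartheta$.

Since $\bar\gamma\ge U(\bar p)$, we have $(\bar p,\bar\gamma)\in E$, which gives (i).

By the subdifferential formula for a finite maximum, the new cut is a convex combination of cuts of $\mathcal D$ active at $\bar p$ and, if $U$ is active, one affine function supporting $U$ at $\bar p$. That function lies below $q$, which gives (ii). If $z$ or $\ell$ has weight zero, it is chosen arbitrarily. □

To obtain smooth, strongly monotone operators, we use standard properties of the Moreau envelope.

**Lemma 3.3** [14] *For $\eta>0$ and convex $\vartheta:\mathbb R^l\to\mathbb R$, let*

$$\mathcal S\vartheta(x)=\min_p\Big\{\vartheta(p)+\frac1{2\eta}\|x-p\|^2\Big\}+\frac\eta2\|x\|^2.$$

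*Then $\mathcal S\vartheta$ is $\eta$-strongly convex, and its gradient is $(\eta+1/\eta)$-Lipschitz. Every $x$ equals $p+\eta\xi$ for exactly one triple $(p,\gamma,\xi)$ of $\vartheta$, and*

$$\mathcal S\vartheta(x)=\gamma+\frac\eta2\|\xi\|^2+\frac\eta2\|x\|^2,\qquad\nabla\mathcal S\vartheta(x)=\xi+\eta x.\tag{3.2}$$

We now define the models. Fix $\nu$ with $2\le\nu\le l/(64\ln l)$, and put

$$\rho=1-\frac1\nu,\qquad\eta=\frac1{24\nu},\qquad a_i=\rho^{(i-1)/2},$$

$$c_t=\sum_{i\le t}a_iv_i,\qquad\lambda_t=\sum_{i\le t}(-1)^ia_iv_i.$$

Note that $\sum_{i>t}a_i^2=\nu\rho^t$. Assign the sign $s=1$ and the odd times $t$ to the first block. Assign $s=-1$ and the even times to the second. For either block, suppressing $s$ in the notation, put

$$\xi_t=s\lambda_t-\eta c_t,\qquad p_t=c_t-\eta\xi_t,\qquad\gamma_t=\frac12\sum_{i\le t}(\xi_{i-1}+\xi_i)^T(p_i-p_{i-1}),$$

$$q_t(z)=\gamma_t+\xi_t^T(z-p_t)+\tfrac12\|z-p_t\|^2.\tag{3.3}$$

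The limits as $t\to\infty$ exist and are denoted by $c_*,\lambda_*,\xi_*,p_*,\gamma_*$. The increments are

$$\xi_i-\xi_{i-1}=b_ia_iv_i,\qquad p_i-p_{i-1}=b_i'a_iv_i,\tag{3.4}$$

where $b_i=s(-1)^i-\eta$ and $b_i'=1-\eta b_i$. Since $\eta\le1/48$,

$$b_i^2\le2,\qquad b_i'^2\le2,\qquad b_ib_i'\ge s(-1)^i-3\eta.\tag{3.5}$$

**Lemma 3.4** *For every choice of signs, $\|c_*\|^2$ and $\|\lambda_*\|^2$ are at most $\nu+1/16$. Moreover, at every time $t$ assigned to a block,*

$$\gamma_t-\gamma_*-\xi_*^T(p_t-p_*)\ge\frac{\rho^t}8,\qquad\gamma_*-\gamma_t-\xi_t^T(p_*-p_t)\ge\frac{\rho^t}8.\tag{3.6}$$

*Proof* By (3.1) and $l/\nu\ge64\ln l$,

$$\sum_{t<i<j}a_ia_j|v_i^Tv_j|\le\nu\rho^t\frac{\rho^{l/4}}{1-\sqrt\rho}\le2\nu^2e^{-l/(4\nu)}\rho^t\le\frac{\rho^t}{32}.\tag{3.7}$$

The case $t=0$ gives the norm bounds.

The left sides of (3.6) are, respectively,

$$\sum_{j>t}\Big(\xi_*-\frac{\xi_{j-1}+\xi_j}2\Big)^T(p_j-p_{j-1})\quad\text{and}\quad\sum_{j>t}\Big(\frac{\xi_{j-1}+\xi_j}2-\xi_t\Big)^T(p_j-p_{j-1}).$$

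Expand them using (3.4). By (3.5) and (3.7), the terms containing two different directions contribute at most $\rho^t/16$ in absolute value. Since $s(-1)^{t+1}=1$, the remaining terms contribute, in each case,

$$\frac12\sum_{j>t}b_jb_j'a_j^2\ge\frac{\rho^t}2\Big(\frac1{1+\rho}-3\eta\nu\Big)\ge\frac{3\rho^t}{16}.$$

This proves (3.6). □

## 4 Complexity of the methods

In this section, we prove the main result. Its hypotheses allow $\mathcal X=\mathcal Y=\mathbb R^l$, and also $\mathcal X=\mathcal Y=\mathbb R^l_+$ with $x^0=(R,\dots,R)$.

**Theorem 4.1** *Let $n=m=l$, $A=I$, $B=-I$, $b=0$ and $w^0=(x^0,x^0,0)$. Suppose that $\mathcal X$ and $\mathcal Y$ contain the ball of radius $R$ about $x^0$, and that*

$$2\le\nu\le\frac{l}{64\ln(4K(N+1)l)}.\tag{4.1}$$

*For every $(N,K)$-method there are operators $f=\nabla\theta_1$ and $g=\nabla\theta_2$ with the following properties.*

*(a) Both are $\eta$-strongly monotone and $(\eta+1/\eta)$-Lipschitz, where $\eta=1/(24\nu)$.*

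*(b) SVI has a solution $w^*=(x^*,x^*,\lambda^*)$ with $Q(w^*)=0$ and $\|w^*-w^0\|\le R$.*

*(c) The output $w=(x,y,\lambda)$ of the method satisfies*

$$\|e(w)\|>\frac{R}{400\nu}\Big(1-\frac1\nu\Big)^N\tag{4.2}$$

*and*

$$\theta_1(x)+\theta_2(y)-\theta_1(x^*)-\theta_2(x^*)-(\lambda^*)^T(x-y)\ge\frac{R^2}{128\nu}\Big(1-\frac1\nu\Big)^{2N}.\tag{4.3}$$

*Proof* Translation and the scaling $\theta\mapsto\alpha^2\theta(\cdot/\alpha)$ preserve the class of methods and the constants in (a). We may thus assume $x^0=0$ and $R=2\sqrt\nu$.

*Step 1. The answers.* In round $k$, give the calls to the first block the time $2k-1$, and those to the second block the time $2k$. Add evaluations at the output points $x$ and $y$ at times $2N+1$ and $2N+2$.

Keep a record for each block, initially empty. To answer a call at time $t$, apply Lemma 3.2 to the current record of that block and the model $q_t$. Answer according to $\mathcal S\vartheta$, where $\vartheta$ is the resulting function. Then add to the record the triple that Lemma 3.3 associates with the returned point. The enlarged set is again a record.

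Lemma 3.2 attaches to this call a point $z$ and an affine function $\ell\le q_t$. Denote the slope of $\ell$ by $\zeta$. Make all choices by fixed rules. Since the method is deterministic, $z$ and $\zeta$ are functions of $v_1,\dots,v_t$.

*Step 2. The choice of signs.* Put $\delta_t=(\rho^t/8)^{1/2}$. For each call, consider the inequalities

$$(\xi_*-\xi_t)^T(z-p_t)\le\delta_t\|z-p_t\|,\qquad(p_*-p_t)^T(\zeta-\xi_t)\le\delta_t\|\zeta-\xi_t\|.\tag{4.4}$$

By (3.4), (3.5) and Lemma 3.1 with $V=2\nu\rho^t$, each fails with probability at most $e^{-l/(64\nu)}$. There are at most $4K(N+1)$ of them. By (4.1), some choice of signs satisfies them all. Fix such a choice.

*Step 3. All answers are compatible with the limit.* Put $\sigma=\rho^{2N+2}/16$. For a point $z$ attached to a call at time $t$, (3.6) and (4.4) give

$$\begin{aligned}q_t(z)-\gamma_*-\xi_*^T(z-p_*)&\ge\frac{\rho^t}8-(\xi_*-\xi_t)^T(z-p_t)+\frac12\|z-p_t\|^2\\&\ge\frac{\rho^t}8-\frac{\delta_t^2}2\ge\sigma.\end{aligned}\tag{4.5}$$

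For the attached function $\ell$, put $u=\zeta-\xi_t$. Evaluating $\ell\le q_t$ at $p_t+u$ gives $\ell(p_t)\le\gamma_t-\frac12\|u\|^2$. Therefore

$$\gamma_*-\ell(p_*)\ge\frac{\rho^t}8-u^T(p_*-p_t)+\frac12\|u\|^2\ge0.\tag{4.6}$$

We claim that every recorded triple $(p,\gamma,\xi)$ satisfies

$$\gamma\ge\gamma_*+\xi_*^T(p-p_*)+\sigma,\qquad\gamma_*\ge\gamma+\xi^T(p_*-p).\tag{4.7}$$

The first inequality is preserved under convex combinations of points $(p,\gamma)$ and under increases of $\gamma$. The second is preserved under convex combinations of cuts. The claim therefore follows by induction over the calls, using Lemma 3.2, (4.5) and (4.6).

*Step 4. The problem.* By (4.7), adding $(p_*,\gamma_*,\xi_*)$ to the final record of a block gives a record. Let $\vartheta_i$ be the maximum of its cuts for block $i$, and put $\theta_i=\mathcal S\vartheta_i$. Lemma 3.3 gives (a).

By (3.2), $\theta_i$ has the announced value and gradient at every returned point. Each subproblem has a unique solution, so the method receives exactly the answers of Step 1 when run on this fixed problem.

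Since $p_*+\eta\xi_*=c_*$ and $\xi_*+\eta c_*=s\lambda_*$, we have $f(c_*)=\lambda_*$ and $g(c_*)=-\lambda_*$. Thus $w^*=(c_*,c_*,\lambda_*)$ satisfies $Q(w^*)=0$. By Lemma 3.4,

$$\|w^*\|^2\le3(\nu+1/16)\le R^2,$$

which proves (b).

Let $(p,\gamma,\xi)$ be the triple recorded at the output $x$. By (3.2) and (4.7),

$$\begin{aligned}\theta_1(x)-\theta_1(c_*)-\lambda_*^T(x-c_*)={}&\gamma-\gamma_*-\xi_*^T(p-p_*)\\&+\frac\eta2\|\xi-\xi_*\|^2+\frac\eta2\|x-c_*\|^2\ge\sigma.\end{aligned}\tag{4.8}$$

The same holds for $\theta_2$ at $y$, with $-\lambda_*$ in place of $\lambda_*$. Adding the two inequalities and using $\rho\ge1/2$ gives (4.3).

*Step 5. The residual.* Put $G=(f(x)-\lambda_*)^T(x-c_*)$. Convexity and (4.8) give $G\ge\sigma$. Strong monotonicity and cocoercivity of the gradient give

$$G\ge\eta\|x-c_*\|^2,\qquad G\ge\frac\eta2\|f(x)-\lambda_*\|^2.$$

Let $r=\sqrt{\sigma\eta}/5$. Taking the geometric mean of each of these bounds with $G\ge\sigma$, and then averaging the three bounds, we obtain

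$$G\ge\frac\sigma3+r\big(\|x-c_*\|+\|f(x)-\lambda_*\|\big).\tag{4.9}$$

Suppose that $e(w)=(e_1,e_2,e_3)$ has norm at most $r$. The vector $d=e_1-f(x)+\lambda$ is normal to $\mathcal X$ at $x-e_1$. The set $\mathcal X$ contains the ball of radius $2r$ about $c_*$, so $d^T(x-c_*)\ge r\|d\|$. Adding this to (4.9) gives

$$(\lambda-\lambda_*+e_1)^T(x-c_*)\ge\frac\sigma3+r\big(\|x-c_*\|+\|\lambda-\lambda_*\|\big)-r^2.$$

The same argument for the second block gives, after dropping a nonnegative term,

$$(\lambda_*-\lambda+e_2)^T(y-c_*)\ge\frac\sigma3+r\|y-c_*\|.$$

Since $e_3=x-y$, the two left sides add up to at most

$$r\big(\|\lambda-\lambda_*\|+\|x-c_*\|+\|y-c_*\|\big).$$

Hence $2\sigma/3\le r^2$, which is false. Therefore $\|e(w)\|>r\ge\rho^N/(200\sqrt\nu)$, which is (4.2). □

We now compare the two bounds. Let $N_K(\varepsilon)$ be the least $N$ for which an $(N,K)$-method guarantees $\|e(w)\|\le\varepsilon$ on all problems with $l$ constraints that satisfy Assumptions A and B and the conditions on $A,B$ in Theorem 2.1.

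**Theorem 4.2** *Let $\bar l\ge800$ and $2400\le R/\varepsilon\le e^l$. Then*

$$N_K(\varepsilon)\ge\frac1{2400}\min\Big\{\frac R\varepsilon,\bar l\Big\}.\tag{4.10}$$

*If also $R/\varepsilon\ge l^2$, then*

$$N_K(\varepsilon)\ge\frac{\bar l}{1600}\ln\frac R\varepsilon.\tag{4.11}$$

*Consequently, the speedup $N_1(\varepsilon)/N_K(\varepsilon)$ is $O(1)$ for $R/\varepsilon\le\bar l$, is $O(\ln(2Kl))$ for $R/\varepsilon\ge l^2$, and is $O(\ln l\,\ln(2Kl))$ in between.*

*Proof* Put $N=N_K(\varepsilon)$. We may assume $N<l^2$, since otherwise both bounds hold. Then every $\nu\in[2,\bar l/400]$ satisfies (4.1). From (4.2) and $-\ln(1-1/\nu)\le2/\nu$, we get

$$N\ge\frac\nu2\ln\frac{R}{400\nu\varepsilon}.$$

The choice $\nu=\min\{R/(1200\varepsilon),\bar l/400\}$ gives (4.10), and $\nu=\bar l/400$ gives (4.11). The last assertion follows from Theorem 2.1. □

**Remark 4.1** The operators in Theorem 4.1 have condition number at most $625\nu^2$. Suppose that only strongly monotone Lipschitz gradients with condition number at most $\kappa\ge2500$ are allowed. Taking $\nu=\min\{\sqrt\kappa/25,\bar l/400\}$ gives (4.11) with $\min\{\sqrt\kappa,\bar l\}$ in place of $\bar l$.

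## 5 Application to parallel convex minimization

In this section, we consider the model of [9]. In each round a method chooses at most $K$ points of $\mathbb R^l$. It receives the value and a subgradient of a convex function at each of them. The choice of subgradients is part of the instance.

For a $1$-Lipschitz function with a minimizer in the unit ball, the averaged subgradient method has error at most $1/\sqrt{N+1}$ after $N$ sequential calls. A direct construction with the directions of Section 3 matches this bound, including its constant.

**Theorem 5.1** *Put $T=N+1$ and $\delta=8T\ln(3KT)/l$, and suppose that $\delta\le1/4$. For every deterministic method with $N$ rounds of $K$ queries, there is a convex $1$-Lipschitz function $\varphi:\mathbb R^l\to\mathbb R$, with a minimizer in the unit ball, for which the output $x$ satisfies*

$$\varphi(x)-\min\varphi\ge\frac{1-3\delta}{\sqrt{N+1}}.$$

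*Proof* Treat the output as a query in round $T$. Since $T\le l/32$, the vectors $v_1,\dots,v_T$ are orthonormal. Let $P_k$ be the projector onto the orthogonal complement of $v_1,\dots,v_{k-1}$. Put

$$\tau=\sqrt{\delta/T},\qquad\beta_k=\tau\sqrt{T-k},\qquad x^*=-T^{-1/2}\sum_{i\le T}v_i.$$

For each query $z$ of round $k$, let $u=P_kz/\|P_kz\|$, with $u=0$ if $P_kz=0$. Create the vector

$$d=v_k+(\beta_k-v_k^Tu)u.$$

Then

$$\|d\|^2\le1+\delta,\qquad d^Tz=\beta_k\|P_kz\|\ge0.\tag{5.1}$$

Answer the round according to the function $(1+\delta)^{-1/2}\max_d d^T(\cdot)$, where the maximum is over all vectors created so far. Use the earliest maximizing vector for the subgradient.

For each query $z$ of round $k$ and each query $z'$ of an earlier round, put $u'=P_kz'-(u^Tz')u$. We require

$$|v_k^Tu'|\le\tau\|u'\|,\qquad|v_k^Tu|\le\tau,\qquad|u^Tx^*|\le\tau.\tag{5.2}$$

The vectors $u$ and $u'$ are functions of $v_1,\dots,v_{k-1}$ and are orthogonal to them. By Lemma 3.1, each inequality fails with probability at most $2e^{-l\tau^2/4}=2(3KT)^{-2}$. There are at most $3(KT)^2$ inequalities, so we may fix signs for which all hold.

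If $z'$ was queried in round $j<k$, the Cauchy-Schwarz inequality gives

$$d^Tz'=v_k^Tu'+\beta_ku^Tz'\le\sqrt{\tau^2+\beta_k^2}\,\|P_kz'\|\le\beta_j\|P_jz'\|.$$

By (5.1), later vectors therefore never change an earlier answer. Moreover, (5.2) gives

$$d^Tx^*\le-\frac1{\sqrt T}+(\beta_k+\tau)\tau\le-\frac{1-2\delta}{\sqrt T}.$$

Using all the vectors created, define

$$\varphi(z)=\frac1{\sqrt{1+\delta}}\max\Big\{\max_dd^Tz,\ -\frac{1-2\delta}{\sqrt T}\Big\}.$$

This function is convex and $1$-Lipschitz, agrees with all answers, and is minimized at the unit vector $x^*$. It is nonnegative at the output. The inequality $(1-2\delta)/\sqrt{1+\delta}\ge1-3\delta$ completes the proof. □

On the same class, randomized methods reach expected error $\varepsilon$ in $\widetilde O(l^{1/3}\varepsilon^{-2/3})$ rounds with $\widetilde O(l^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ queries in total [18, 19]. Here $\widetilde O$ hides logarithmic factors. Together with Theorem 5.1, this gives the following separation.

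**Corollary 5.1** *For this class, accuracy $l^{-1/2}$ and polynomially many queries per round, deterministic methods need $\Omega(l/\ln l)$ rounds, whereas $\widetilde O(l^{2/3})$ rounds suffice for randomized methods.*

Finally, we treat the class considered in [9].

**Theorem 5.2** *Let $\bar l\ge800$ and $e^{-l}\le\varepsilon\le l^{-4}$. A deterministic method with $K$ queries per round that minimizes every continuous convex function $\psi:[-1,1]^l\to[0,1]$ to accuracy $\varepsilon$ needs at least $\bar l\ln(1/\varepsilon)/6400$ rounds.*

*Proof* We may assume that the number $N$ of rounds is less than $l^2$. Put $\nu=\bar l/400$. Given two blocks, let $\varphi=\theta_1+\theta_2$ and run the method on

$$\psi=\frac12+\frac{\varphi-\varphi(0)}{200\nu l}.$$

One extra round determines $\varphi(0)$. With output $(x,x,0)$, this is an $(N+1,K)$-method; it may be extended arbitrarily to inadmissible answers. Apply Theorem 4.1 with $\mathcal X=\mathcal Y=\mathbb R^l$, $x^0=0$ and $R=1$.

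By (a) and (b), the minimizer $x^*$ lies in the cube, and

$$0\le\varphi(z)-\varphi(x^*)\le25\nu\|z-x^*\|^2\le100\nu l$$

on the cube. Thus $\psi$ is admissible. By (4.3), with $\rho=1-1/\nu$,

$$\varepsilon\ge\frac{\rho^{2N+2}}{25600\,\nu^2l}\ge\frac{\rho^{2N}}{l^3}.$$

Hence $\rho^{2N}\le\varepsilon^{1/4}$, and so $N\ge(\nu/16)\ln(1/\varepsilon)$. □

## 6 Conclusions

In this paper, we determined the worst-case number of rounds of deterministic two-block splitting methods up to the factor $O(\ln l\,\ln(2Kl))$, under the assumptions of Theorem 4.2. With polynomially many subproblems per round, no strongly monotone regularization and no correction rule improves on the methods of Theorem 2.1 by more than $O(\ln^2l)$. For convex minimization, we obtained the optimal power of the dimension and a polynomial separation from randomized methods.

The hard problems depend on the method and on $K$. The bounds do not apply to randomized methods or to methods that use explicit formulas for the operators. Whether the speedup of order $\ln K$ left open by the bounds can be attained remains to be decided.
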